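\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\g}{\mathbf g}
\newcommand{\w}{\mathbf w}
\newcommand{\ba}{\mathbf a}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bGa}{\boldsymbol\Gamma}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{{\rm T}}
\newcommand{\mmse}{{\rm mmse}}

\begin{document}

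\begin{frontmatter}

\title{Identifiability and Sharp Recovery Thresholds for Rank-Deficient Linear Regression with Non-Gaussian Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the measurement matrix of a linear regression is a known, rank-deficient mean $\bH$ plus an unobserved random perturbation, the perturbation itself carries information about the unknown vector $\x$. For independent, identically distributed Gaussian entries, this information is only the norm of $\x$. This work shows that every other known sub-Gaussian law makes almost every $\x$ identifiable, even if $\bH$ has rank one, provided that the columns of $\bH$ are nonzero and distinct up to sign.

The number $M$ of measurements required is then determined in three regimes. In all of them $\x$ is an isotropic Gaussian vector of dimension $N\to\infty$, the null space of $\bH$ is uniformly random of dimension $d$, and the nonzero singular values lie between the orders $\sqrt M$ and $\sqrt{MN}$. For fixed $d$, each nonzero cumulant of order $k\ge3$ is worth exactly one unit of rank and becomes usable at $M\asymp N^k$. For uniform (quantization) errors, the error floor therefore disappears at $M\asymp N^{2d+2}$, and a closed-form estimator attains this threshold. For uniform errors and $d\to\infty$, with $N/d$ exceeding every power of $\log N$, the optimal error exponent becomes positive at $M=(N/d)^{(2+o(1))d}$ and is found exactly. For fixed rank $R$ and every non-Gaussian sub-Gaussian law, the normalized minimum mean squared error jumps from one to zero at $M=(N!)^{2/R+o(1)}$. The lower bounds hold for all estimators.
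\end{abstract}

\end{frontmatter}

\section{Introduction}
The measurement matrix of a linear regression model is seldom known exactly, and several descriptions of its uncertainty are in use. The errors-in-variables (EIV) model regards the matrix as an unknown constant observed in noise, and leads to total least squares \cite{TLS}. Robust estimation confines the matrix to a given set and guards against the worst case \cite{robust}. The random variable (RV) model, which is studied here, writes the matrix as a known mean $\bH$ plus an unobserved random perturbation $\mathbf E$. For Gaussian $\mathbf E$, the maximum likelihood estimator (MLE) and the Cram\'er--Rao bound were obtained in \cite{WEB,WEY}.

Guo, Zhu, Jiang and Qu \cite{Guo} recently computed the MLE for a mean matrix of arbitrary rank. They stressed that the perturbation can be useful in underdetermined problems, because the variance of the measurements reveals the norm of the unknown vector $\x$. This raises the question of how much missing rank the randomness can make up for. In the Gaussian model it makes up for very little: the direction of the null-space component of $\x$ stays invisible for any number of measurements. In the quantization example of \cite{Guo}, however, the Gaussian law only approximates a uniform one. Clancy and Becker \cite{CB} constructed an approximate MLE for non-Gaussian perturbations in overdetermined systems and tested it numerically. To our knowledge, the accuracy attainable on the null space has not been determined for any non-Gaussian law.

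That non-Gaussianity can restore identifiability is classical, both for linear forms in independent variables \cite{Marc} and for the EIV model \cite{Reiersol}. It also appears as information leakage in encryption by random projections \cite{Bianchi}. The closest earlier work is that of Chen, De and Servedio \cite{CDS}. They turn the cumulants of a noisy linear form into power sums of its coefficients, and use these to estimate the largest magnitudes and to test sparsity. We start from the same identity. Power sums alone cannot tell which value belongs to which coordinate, and here this must be inferred from $\bH\x$. In that respect the problem resembles unlabeled sensing \cite{UHV,PWC}, where power sums are also used \cite{Tsakiris}, but where the unordered values are observed directly.

In this work, we first combine these ideas to show that a non-Gaussian sub-Gaussian perturbation can make $\x$ identifiable from a mean matrix of rank one (Theorem \ref{th:ident}). The main results give the number $M$ of measurements needed, with matching upper and lower bounds. They assume a Gaussian vector $\x$ of dimension $N\to\infty$, a uniformly random null space of dimension $d$, and a normalization of the nonzero singular values of $\bH$.
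\begin{itemize}
\item For fixed $d$, the minimum mean squared error follows a staircase. It drops by the contribution of one null direction each time $M$ passes $N^k$, where $k\ge3$ is the order of a nonzero cumulant, until all $d$ directions are recovered. The estimator costs no more than a singular value decomposition (Theorem \ref{th:fixed}).
\item For $d\to\infty$, with $N/d$ exceeding every power of $\log N$, the optimal error exponent becomes positive when $\log M$ is of order $d\log(N/d)$. The constant and the exponent are found exactly for a class of laws that includes the uniform law (Theorem \ref{th:grow}).
\item For fixed rank $R$, there is an all-or-nothing transition at $M=(N!)^{2/R+o(1)}$, the same for every non-Gaussian sub-Gaussian law (Theorem \ref{th:rank}).
\end{itemize}
It is also shown that no sub-Gaussian law reduces the null-space error to first order when $d\gg\log^2(MN)$ (Proposition \ref{pr:nogain}). Finally, the thresholds are evaluated in examples.

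\section{Problem Formulation}
This section sets up the model and recalls what is possible in the Gaussian case. We observe $\bH\in\mathbb R^{M\times N}$ and
\begin{align}\label{model}
\y=(\bH+\mathbf E)\x+\boldsymbol\epsilon=\bH\x+\w,\qquad \w=\mathbf E\x+\boldsymbol\epsilon,
\end{align}
where $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma_\epsilon^2\bI_M)$ is independent of $\mathbf E$ and $\sigma_\epsilon>0$. The entries of $\mathbf E$ are independent copies of a variable $\xi$ with mean zero and positive variance. Throughout, $\xi$ is sub-Gaussian, i.e., $\psi(s)=\E e^{s\xi}\le e^{Cs^2}$ for real $s$. The law of $\xi$ and the value of $\sigma_\epsilon$ are known and do not depend on $M$ or $N$.

Let $R={\rm rank}(\bH)\ge1$, $d=N-R\ge1$ and $\bP=\bH^\dagger\bH$. Positive constants $c,C$ may change from line to line and may depend on the quantities held fixed. The symbol $\|\cdot\|$ is the Euclidean or operator norm, powers of vectors are componentwise, and ``w.h.p.'' means with probability tending to one.

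Near the origin, $\log\psi(s)=\sum_{k\ge2}\gamma_ks^k$, where $k!\gamma_k$ is the $k$th cumulant of $\xi$ and $|\gamma_k|\le C_0^k$ for some $C_0$. An order $k$ is called \emph{active} if $\gamma_k\ne0$. Given $\x$, the entries of $\w$ are independent with a common density $f_\x$. Their moment generating function $\phi_\x$ satisfies
\begin{align}\label{cgf}
\log\phi_\x(s)=\frac{\sigma_\epsilon^2s^2}{2}+\sum_{k\ge2}\gamma_kp_k(\x)s^k,\qquad p_k(\x)=\sum_{n=1}^Nx_n^k,
\end{align}
for complex $s$ with $|s|\,\|\x\|_\infty<1/C_0$.

The following conditions are imposed where stated.
\begin{itemize}
\item[(A)] The nonzero singular values of $\bH$ satisfy $cM\le\lambda_R^2\le\lambda_1^2\le CMN$.
\item[(B)] $\x\sim\mathcal N(\mathbf 0,\bI_N/N)$, the null space of $\bH$ is a uniformly random subspace of dimension $d$, and $\x,\bH,\mathbf E,\boldsymbol\epsilon$ are independent.
\end{itemize}
Under (B), let the columns of $\bV\in\mathbb R^{N\times d}$ be a uniformly random orthonormal basis of the null space, and write
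\begin{align}
\g=\sqrt N\x=\g_0+\bV\bth,\qquad \g_0=\bP\g.
\end{align}
Then $\bth\sim\mathcal N(\mathbf 0,\bI_d)$ is independent of $(\bH,\bV,\g_0)$. The minimum mean squared error is $\mmse=\E\|\x-\E[\x\mid\y,\bH]\|^2$, normalized by $\E\|\x\|^2=1$.

Under (A) and (B), the least squares (LS) estimate $\widehat\g_0=\sqrt N\bH^\dagger\y$ has conditional mean $\g_0$ given $(\x,\bH)$, and
\begin{align}\label{LS}
{\rm Cov}(\widehat\g_0\mid\x,\bH)\preceq C(1+\|\x\|^2)\frac NM\bI_N,\qquad \E\|\widehat\g_0-\g_0\|^2\le\frac{CN^2}{M}.
\end{align}
Thus LS has mean squared error $d/N+O(N/M)$. If $\xi$ is Gaussian, only $k=2$ is active. Then $\bth$ and $-\bth$ give the same law of $\y$, so $\mmse\ge d/N$ for every $M$. We call $d/N$ the \emph{error floor}, and ask when a non-Gaussian law removes it.

Finally, put $L=\log N$ and $\mathcal T=\{\x:\|\x\|\le2,\ \|\x\|_\infty\le L/\sqrt N\}$. A vector $\x\sim\mathcal N(\mathbf 0,\bI_N/N)$ lies in $\mathcal T$ w.h.p. A radius $\rho$ is called \emph{admissible} if $1\le\rho\le\sqrt N/(2C_0L)$. For $\x\in\mathcal T$ and admissible $\rho$,
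\begin{align}\label{terms}
|\gamma_kp_k(\x)|\rho^k\le4(C_0\rho)^2\big(C_0\rho L/\sqrt N\big)^{k-2}\le C\rho^22^{-k}.
\end{align}

\section{An Identifiability Result and Sharp Recovery Thresholds}
We first establish three facts about the power sums in (\ref{cgf}): many of them are present, they can be estimated from the LS residual, and vectors with nearly equal power sums are hard to distinguish. These facts give identifiability. The three asymptotic regimes are then treated in separate subsections.

The supply of active orders is measured by
\begin{align}
\alpha_+&=\limsup_{K\to\infty}\frac{\#\{k\le K:\gamma_k\ne0\}}{K},\\
\alpha_-&=\sup_{c>0}\,\liminf_{K\to\infty}\frac{\#\{k\le K:|\gamma_k|\ge c^k\}}{K}.
\end{align}
The first proposition is a quantitative form of Marcinkiewicz's theorem \cite{Marc}. Zeros of $\psi$ are used for a similar purpose in \cite{CDS}.

\begin{proposition}\label{pr:active}
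If $\xi$ is not Gaussian, there are even orders $l_1<l_2<\cdots$ with $l_j\le Cj$ and $|\gamma_{l_j}|\ge c^{l_j}$. In particular, $0<\alpha_-\le\alpha_+\le1$. If $\xi$ is not symmetric, infinitely many odd orders are active.
\end{proposition}
\begin{proof}
The function $\psi$ is entire of order at most two. By Hadamard's factorization theorem, it has a zero unless $\xi$ is Gaussian. Let $z_1,\dots,z_m$ be the distinct zeros of $\psi(s)\psi(-s)$ of least modulus $r$, with multiplicities $n_i$. Dividing them out leaves a function with no zeros on a larger disc, so
\[
k\big(1+(-1)^k\big)\gamma_kr^k=-\sum_{i=1}^mn_i(r/z_i)^k+o(1).
\]
Any $m$ consecutive values of the sum are the image, under a fixed invertible Vandermonde matrix, of a vector whose entries have modulus at least one. Hence every block of $m$ consecutive large orders contains an even $k$ with $|\gamma_k|\ge cr^{-k}/k$.

If only finitely many odd orders are active, then $\log\psi(s)-\log\psi(-s)$ is an odd polynomial on the real line with no linear term. Since $0\le\log\psi(s)\le Cs^2$, this polynomial vanishes, and $\xi$ is symmetric.
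\end{proof}

Let $\widehat\w=\y-\bH\bH^\dagger\y$ and $\widehat\phi(s)=M^{-1}\sum_me^{s\widehat w_m}$. For active $k$, define $\widehat p_k$ by letting $\gamma_k\widehat p_k$ be the coefficient of $s^k$ in $\log\widehat\phi(s)-\sigma_\epsilon^2s^2/2$. It is computed from the first $k$ sample moments of $\widehat\w$.

\begin{proposition}\label{pr:est}
Let $\bH$ be arbitrary.
\begin{itemize}
\item[(a)] For fixed active $k$ and bounded $\|\x\|$, one has $\widehat p_k-p_k(\x)=O_P(M^{-1/2}+R/M)$.
\item[(b)] There is a constant $C$ with the following property. If $\x\in\mathcal T$, $\rho$ is admissible and $\zeta=Ne^{C\rho^2}M^{-1/2}\le1/2$, then with probability $1-O(N^{-1/2})$,
\[
|\gamma_k|\,|\widehat p_k-p_k(\x)|\le2\zeta\rho^{-k}\quad\text{for all active }k.
\]
\end{itemize}
\end{proposition}
\begin{proof}
We claim that, for bounded $\|\x\|$ and $\rho\ge1$,
\begin{align}\label{mgferr}
\E\sup_{|s|\le\rho}|\widehat\phi(s)-\phi_\x(s)|\le e^{C\rho^2}\big(M^{-1/2}+R/M\big).
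\end{align}
Put $\bPi=\bH\bH^\dagger$ and $\bu=\bPi\w$, so that $\widehat\w=\w-\bu$. The variables $w_m$ and $u_m$ are sub-Gaussian with variance proxies $C$ and $C\Pi_{mm}\le C$. Fix $|s|=2\rho$. The variables $a_m=e^{sw_m}-\phi_\x(s)$ are independent and centered, with $\E|a_m|^2\le e^{C\rho^2}$. Expanding $e^{-su_m}$ gives
\[
M\big(\widehat\phi(s)-\phi_\x(s)\big)=\mathbf 1^\T\ba-s\phi_\x(s)\mathbf 1^\T\bPi\w-s\,\ba^\T\bPi\w+\sum_mr_m,
\]
where $|r_m|\le|s|^2u_m^2e^{|s|(|w_m|+|u_m|)}$. The first two terms have mean modulus at most $e^{C\rho^2}\sqrt M$. For the third, $\E|\ba^\T\bPi\w|\le(\E\|\bPi\ba\|^2\,\E\|\bPi\w\|^2)^{1/2}\le e^{C\rho^2}R$. H\"older's inequality gives $\E|r_m|\le e^{C\rho^2}\Pi_{mm}$, and $\sum_m\Pi_{mm}=R$. Cauchy's formula on $|s|=2\rho$ now yields (\ref{mgferr}).

Part (a) follows with $\rho=1$, since each Taylor coefficient of $\log\widehat\phi$ is a fixed polynomial in those of $\widehat\phi$. For (b), (\ref{terms}) gives $|\phi_\x(s)|\ge e^{-C\rho^2}$ on $|s|\le\rho$. Also $M^{-1/2}+R/M\le2\sqrt{N/M}$. By Markov's inequality, $|\widehat\phi/\phi_\x-1|\le\zeta$ on this disc with the stated probability. Then $|\log(\widehat\phi/\phi_\x)|\le2\zeta$, and Cauchy's estimate finishes the proof.
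\end{proof}

For the converse, let $h^2(\x,\x')=\int(\sqrt{f_\x}-\sqrt{f_{\x'}})^2$. The next bound adapts the moment matching method for Gaussian mixtures \cite{WuYang,BNR} to cumulants.

\begin{proposition}\label{pr:hell}
Let $\x,\x'\in\mathcal T$ and let $\rho$ be admissible. Define
\[
D(s)=\sum_{k\ge2}\gamma_k\big(p_k(\x')-p_k(\x)\big)s^k,\qquad e^{D(s)}=1+\sum_{j\ge1}b_js^j,
\]
and suppose that $\omega=\max_{|s|\le\rho}|D(s)|\le1$. Then, for every fixed integer $j_0\ge0$,
\begin{align}\label{hell}
h^2(\x,\x')\le C\Big(\sum_{j=1}^{j_0}b_j^2+\omega^2\rho^{-2j_0}\Big)+Ce^{-c\rho^2}.
\end{align}
\end{proposition}
\begin{proof}
Cauchy's estimate gives $|b_j|\le2\omega\rho^{-j}$. Put $\ell=\lfloor\sigma_\epsilon^2\rho^2/4\rfloor$ and
\[
A=\sum_{j=1}^\ell b_j(-1)^jf_\x^{(j)},\qquad B=f_{\x'}-f_\x-A.
\]
With ${\rm He}_j$ the Hermite polynomials, differentiation of the Gaussian kernel gives
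\[
(-1)^jf_\x^{(j)}(u)/f_\x(u)=\sigma_\epsilon^{-j}\,\E[{\rm He}_j(\epsilon_1/\sigma_\epsilon)\mid w_1=u].
\]
By Jensen's inequality and orthogonality, $\int A^2/f_\x\le\sum_{j\le\ell}b_j^2j!\sigma_\epsilon^{-2j}$. Up to $j=\ell$, the sequence $j!(\sigma_\epsilon\rho)^{-2j}$ decreases by a factor of at least four at each step. Hence $\int A^2/f_\x$ is bounded by the first term of (\ref{hell}).

The Fourier transform of $B$ is $\phi_{\x'}(it)-\phi_\x(it)\big(1+\sum_{j\le\ell}b_j(it)^j\big)$, and both characteristic functions have modulus at most $e^{-\sigma_\epsilon^2t^2/2}$. For $|t|\le\rho/2$, the identity $\phi_{\x'}=e^D\phi_\x$ bounds the transform by $2^{1-\ell}e^{-\sigma_\epsilon^2t^2/2}$. For $|t|>\rho/2$, we use $(|t|/\rho)^j\le e^{\ell t^2/\rho^2}\le e^{\sigma_\epsilon^2t^2/4}$ to bound it by $(2+2\ell)e^{-\sigma_\epsilon^2t^2/4}$. Therefore $\|B\|_\infty\le Ce^{-c\rho^2}$.

Separating the cases $|B|\le|A|$ and $|B|>|A|$ gives
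\[
\big(\sqrt{f_\x}-\sqrt{f_{\x'}}\big)^2\le\frac{(A+B)^2}{f_\x+f_{\x'}}\le\frac{4A^2}{f_\x}+2|B|.
\]
Integrate this over $|u|\le e^{c\rho^2/3}$, and apply Chebyshev's inequality to both densities outside this interval.
\end{proof}

All lower bounds use the following \emph{side information argument}. Let $\mathcal G$ be information generated from $(\x,\bH)$, independently of $(\mathbf E,\boldsymbol\epsilon)$, which includes $\bH$. Let the \emph{replica} $\x'$ be a conditionally independent copy of $\x$ given $\mathcal G$. Suppose that the total variation distance between the laws of (\ref{model}) at $\x$ and at $\x'$ tends to zero in probability. Measurements at $\x'$ can be simulated from $\mathcal G$ alone. Hence the error of any estimator based on $(\y,\bH)$ has the same law, up to $o(1)$ in total variation, as the error of a randomized estimator based on $\mathcal G$. Conditioning on the randomization reduces lower bounds to functions of $\mathcal G$. If $\mathcal G$ determines $\bH\x$, the distance in question is at most $\sqrt M\,h(\x,\x')$, so it suffices to check that
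\begin{align}\label{side}
Mh^2(\x,\x')\to0\quad\text{in probability.}
\end{align}

We can now settle identifiability. Let $\mathcal Q$ be the group of $N\times N$ signed permutation matrices if $\xi$ is symmetric, and the group of permutation matrices otherwise.

\begin{theorem}\label{th:ident}
Let $\xi$ be non-Gaussian. Fix $N$ and the null space of $\bH$, and let $M\to\infty$ under (A). If $\bH\bQ\ne\bH$ for all $\bQ\in\mathcal Q\setminus\{\bI\}$, there is an estimator with $\|\widehat\x-\x\|=O_P(M^{-1/2})$ for every $\x$ outside a finite union of proper subspaces. If $\bH\bQ=\bH$ for some $\bQ\in\mathcal Q\setminus\{\bI\}$, almost no $\x$ is identifiable.
\end{theorem}
\begin{proof}
In the second case, $\x$ and $\bQ\x$ give the same law of $\y$. For the first case, suppose that $p_k(\x')=p_k(\x)$ for all active $k$. For $t>0$, let $n_\pm(t)$ be the number of entries of $\x$ equal to $\pm t$, minus the same number for $\x'$. Then $\sum_t(n_+(t)+(-1)^kn_-(t))t^k=0$. Letting $k\to\infty$ through even active orders gives $n_++n_-=0$. If $\xi$ is not symmetric, the odd orders also give $n_+-n_-=0$. Thus $\x'\in\mathcal Q\x$.

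By Hilbert's basis theorem, a finite set $\mathcal K$ of active orders already forces this conclusion. Enlarge $\mathcal K$ to contain the order $2$ and at least $N$ even orders, and put $\Phi(\x)=(\bP\x,(p_k(\x))_{k\in\mathcal K})$. Suppose that the magnitudes $|x_n|$ are distinct and nonzero, and that $\bP\bQ\x\ne\bP\x$ for $\bQ\ne\bI$. Then $\x$ is the only preimage of $\Phi(\x)$. The derivative of $\Phi$ at $\x$ is injective, since generalized Vandermonde matrices with distinct positive nodes are invertible. As $p_2$ grows quadratically, it follows that $\|\x'-\x\|\le C_\x\|\Phi(\x')-\Phi(\x)\|$ for all $\x'$. Choose $\widehat\x$ so that $\Phi(\widehat\x)$ is nearest to $(\bH^\dagger\y,(\widehat p_k)_{k\in\mathcal K})$. Condition (A) and Proposition \ref{pr:est}(a) give the rate.
\end{proof}

The condition of Theorem \ref{th:ident} holds whenever the columns of $\bH$ are nonzero and distinct up to sign, as they are for a generic matrix of rank one. The constant $C_\x$ hides the dependence on the dimensions, to which we now turn.

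\subsection{Case of fixed nullity $d$}
Let $2=k_0<k_1<k_2<\cdots$ be the active orders, and let $\mu_j=\E Z^j$ for $Z\sim\mathcal N(0,1)$. Algorithm \ref{alg} converts each of the first $J$ higher cumulants into one linear equation for $\bth$.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Cumulant-completed LS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bH$, $\y$, $\sigma_\epsilon^2$, an integer $0\le J\le d$, and $\gamma_{k_0},\dots,\gamma_{k_J}$
\STATE Compute $\bV$, $\widehat\g_0=\sqrt N\bH^\dagger\y$ and $\widehat\w=\y-\bH\bH^\dagger\y$.
\STATE Compute $\widehat p_{k_0},\dots,\widehat p_{k_J}$ from $\widehat\w$, and set $q=N\widehat p_2-\|\widehat\g_0\|^2$.
\FOR{$j=1,\dots,J$, with $k=k_j$}
\STATE $z_j=N^{k/2}\widehat p_k-p_k(\widehat\g_0)-\binom k2\mu_{k-2}\,q$
\STATE Set row $j$ of $\widehat\bA$ to $k(\widehat\g_0^{\,k-1})^\T\bV$.
\ENDFOR
\STATE $\widehat\bth=\widehat\bA^\dagger\bz$, or $\widehat\bth=\mathbf 0$ if $J=0$
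\STATE \textbf{return} $\widehat\x=(\widehat\g_0+\bV\widehat\bth)/\sqrt N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:fixed}
Let $\xi$ be non-Gaussian and assume (A) and (B). Fix $d$ and $0\le J\le d$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] If $M/N^{k_J}\to\infty$, then $\limsup N\,\mmse\le d-J$. For Algorithm \ref{alg}, $N\|\widehat\x-\x\|^2$ converges in distribution to $\chi^2_{d-J}$, where $\chi_0^2=0$.
\item[(b)] If $J<d$ and $M/N^{k_{J+1}}\to0$, then $\liminf N\,\mmse\ge d-J$.
\end{itemize}
Thus $N\,\mmse\to d-J$ for $N^{k_J}\ll M\ll N^{k_{J+1}}$, and the threshold for removing the error floor is $M\asymp N^{k_d}$.
\end{theorem}
\begin{proof}
\emph{Expansion of the power sums.} W.h.p. the entries of $\g_0$ and $\sqrt N\bV$ have modulus at most $L$. Since $\|\g-\g_0\|_\infty=O_P(L/\sqrt N)$, we have $p_j(\g_0)/N\to\mu_j$ in probability for each $j$. Given $\g_0$, the frame $\bV$ is uniform in $\g_0^\perp$. We may therefore write $\bV=\bP_0\bGa(\bGa^\T\bP_0\bGa)^{-1/2}$, where $\bP_0$ projects onto $\g_0^\perp$ and $\bGa$ is an $N\times d$ standard Gaussian matrix independent of $\g_0$. Conditional means and variances show that
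\[
\bGa^\T\bP_0\bGa/N\to\bI_d,\qquad \bV^\T{\rm diag}(\g_0^j)\bV\to\mu_j\bI_d
\]
in probability. For fixed $k$ and $\bt\in\mathbb R^d$, the binomial theorem now gives
\begin{align}\label{expand}
p_k(\g_0+\bV\bt)=p_k(\g_0)+\ba_k^\T\bt+\binom k2\mu_{k-2}\|\bt\|^2+e_k(\bt),
\end{align}
where $\ba_k=k\bV^\T\g_0^{k-1}$. The coefficients of the polynomial $e_k$ tend to zero in probability; those of degree at least three are $O_P(L^k/\sqrt N)$. Both $\ba_2$ and $e_2$ vanish.

The vectors $\ba_k/k$, $k\ge3$, converge jointly in distribution to centered Gaussian vectors with cross-covariances $(\mu_{k+l-2}-\mu_k\mu_l)\bI_d$. These numbers are the inner products of the linearly independent variables $Z^{k-1}-\mu_kZ$. Hence the matrix $\bA$ with rows $\ba_{k_1}^\T,\dots,\ba_{k_J}^\T$ converges in distribution to a matrix that has rank $J$ almost surely. Note that $\bA$ and the $e_k$ are independent of $\bth$.

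\emph{Part (a).} Let $\bu=\widehat\g_0-\g_0$. By (\ref{LS}), for each fixed $k$,
\[
(\g_0^{k-1})^\T\bu=O_P(N/\sqrt M),\qquad \sum_n(1+g_{0,n}^{2k})u_n^2=O_P(N^2/M).
\]
Both tend to zero, because $k_J\ge2$. Taylor's formula gives $p_k(\widehat\g_0)-p_k(\g_0)=o_P(1)$ and $\widehat\bA-\bA=o_P(1)$. Since $R/M\le M^{-1/2}$ for large $N$, Proposition \ref{pr:est}(a) gives $N^{k/2}\widehat p_k-p_k(\g)=o_P(1)$ for active $k\le k_J$. By (\ref{expand}),
\[
q=\|\bth\|^2+o_P(1),\qquad \bz=\bA\bth+o_P(1),\qquad \widehat\bth=\bA^\dagger\bA\bth+o_P(1).
\]
As $N\|\widehat\x-\x\|^2=\|\bu\|^2+\|\widehat\bth-\bth\|^2$, the limit law follows. To bound $\mmse$, project $\widehat\bth$ onto a ball of fixed radius, use dominated convergence, and then let the radius grow.

\emph{Part (b).} Take $\mathcal G=(\bH,\bV,\g_0,p_{k_0}(\g),\dots,p_{k_J}(\g))$ and $k_*=k_{J+1}$. The coefficient of $s^k$ in $D$ vanishes for $k<k_*$. By (\ref{expand}), it is $O_P(N^{-k/2})$ for each fixed $k$. The coefficients $b_j$ of $e^D$ have the same two properties. For $\rho=N^{1/8}$, (\ref{terms}) gives $\omega=O(\rho^3L/\sqrt N)\to0$ w.h.p. Proposition \ref{pr:hell} with $j_0=4k_*$ yields $h^2=O_P(N^{-k_*})$, so (\ref{side}) holds.

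Given $(\bH,\bV,\g_0)$, the rest of $\mathcal G$ is equivalent to $(\|\bth\|^2,\bA\bth+\mathbf e(\bth))$, where $\mathbf e=(e_{k_1},\dots,e_{k_J})^\T$. We bound the risk under the loss $\min(\|\widehat\bth-\bth\|^2,B)$ for fixed $B$. By Skorokhod's representation and Fatou's lemma, we may assume that $\bA$ and $\mathbf e$ are deterministic, with $\bA\to\bA_\infty$ of rank $J$ and $\mathbf e\to\mathbf 0$. Define
\[
\bv=\bA^\dagger(\bA\bt+\mathbf e(\bt)),\quad \bt_\perp=(\bI-\bA^\dagger\bA)\bt,\quad
\Psi(\bt)=\bv+\frac{\bt_\perp}{\|\bt_\perp\|}\sqrt{\|\bt\|^2-\|\bv\|^2}.
\]
The observation equals $(\|\Psi(\bth)\|^2,\bA\Psi(\bth))$. The complement of the row space of $\bA_\infty$ is open and has full measure. On each of its compact subsets, $\Psi$ is defined for large $N$ and tends to the identity in $C^1$. It is therefore eventually injective there. By a change of variables, the law of $\Psi(\bth)$ tends to $\mathcal N(\mathbf 0,\bI_d)$ in total variation. Also $\Psi(\bth)-\bth\to\mathbf 0$ in probability.

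Up to $o(1)$, the risk is thus the one for the observation $(\|\bth\|^2,\bA\bth)$. The reflection $\bth\mapsto\bth-2\bth_\perp$ preserves this observation and the prior. The losses at the two reflected points sum to at least $\min(2\|\bth_\perp\|^2,B)$. The risk is therefore at least $\E\min(\chi^2_{d-J},B/2)-o(1)$, and we let $B\to\infty$.
\end{proof}

For fixed $d$, the first step of Algorithm \ref{alg} takes $O(MN^2)$ operations and the other steps take $O(M+N)$. Its complexity has the same leading order as that of the Gaussian MLE in \cite{Guo}.

\subsection{Case $d\to\infty$}
Expansion (\ref{expand}) is not uniform in $k$, so a different converse is needed. The next proposition limits how well fewer than $d$ polynomial statistics can locate $\bth$, however ill conditioned they are. The proof combines integration by parts, as in the van Trees inequality \cite{GL}, with the rotation argument of Kane \cite{Kane}.

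\begin{proposition}\label{pr:fiber}
Assume (B). Let the components of $F:\mathbb R^N\to\mathbb R^n$ be homogeneous polynomials of degree at most $K$, one of which is $p_2$. Suppose that $d-n\ge\max(3,\varepsilon d)$ for a fixed $\varepsilon>0$. Let $\mathbf o=\bth+\tau\bz$, with $\bz\sim\mathcal N(\mathbf 0,\bI_d)$ independent and $0<\tau\le\infty$, where $\mathbf o$ is omitted if $\tau=\infty$. Then every function $\widehat\bth$ of $(\bH,\bV,\g_0,F(\g),\mathbf o)$ satisfies
\begin{align}\label{fiber}
\Prob(\|\widehat\bth-\bth\|\le r)\le Cr\Big(\frac1{\sqrt d}+\frac{nK}{\sqrt N}+\frac1\tau\Big),\qquad r>0.
\end{align}
\end{proposition}
\begin{proof}
\emph{The level sets of $F$ turn slowly on average.} Condition on the $(d+1)$-dimensional space $W$ spanned by $\g_0$ and $\bV$. The direction of $\g$ is uniform in $W$ and independent of $\|\g\|$. Let $m\le n$ be the maximal rank of the derivative of $F|_W$. Choose $m$ components whose gradients in $W$ are independent at some point, and let $\mathbf q(\bu)$ be the exterior product of these gradients. It is a vector of homogeneous polynomials of degree at most $nK$.

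Where $\mathbf q(\bu)\ne\mathbf 0$, let $\bS(\bu)$ be the orthogonal projector of $W$ onto the kernel of the derivative of $F|_W$. It is rational, homogeneous of degree zero and of rank $d+1-m$. Also $\bS(\bu)\bu=\mathbf 0$, since $p_2$ is a component of $F$. Differentiating an orthonormal basis of the span of the gradients gives
\[
\|\partial_\bv\bS\|_{\rm F}=\sqrt2\,\big\|\partial_\bv(\mathbf q/\|\mathbf q\|)\big\|.
\]

Let $\bu,\bv$ be independent standard Gaussian vectors in $W$. Along $\bu\cos t+\bv\sin t$, $0\le t<2\pi$, the spherical curve $\mathbf q/\|\mathbf q\|$ meets almost every hyperplane through the origin at most $2nK$ times. By Crofton's formula, its length is at most $2\pi nK$. The position and velocity of $\bu\cos t+\bv\sin t$ have the joint law of $(\bu,\bv)$ for every $t$, so $\E\|\partial_\bv\bS(\bu)\|_{\rm F}\le\sqrt2nK$.

Let $G(\bu)$ be the Hilbert--Schmidt norm of the linear map $\bv\mapsto\partial_\bv\bS(\bu)$. Comparison of Gaussian moments gives $\E G(\bu)\le CnK$. Since $G$ is homogeneous of degree $-1$,
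\begin{align}\label{turn}
\E G(\g)=\E G(\bu)\,\frac{\E\|\g\|^{-1}}{\E\|\bu\|^{-1}}\le CnK\sqrt{d/N}.
\end{align}

\emph{Restriction to the null space.} Put $\ba=\g_0/\|\g_0\|$, $\bS=\bS(\g)$, $\mathbf c=\bS\ba/\|\bS\ba\|$ and $\bT=\bS-\mathbf c\mathbf c^\T$. Identify the null space with $\mathbb R^d$ through $\bV$. Then $\bT$ is the projector onto the kernel of the derivative of $\bth\mapsto F(\g_0+\bV\bth)$. It has rank at least $d-n$, and $\bT\bth=\mathbf 0$.

Write $\ba=\cos\vartheta\,\g/\|\g\|+\sin\vartheta\,\mathbf e$, where $\sin\vartheta=\|\bth\|/\|\g\|$. Given $(W,\g,\|\bth\|)$, the vector $\mathbf e$ is uniform on the unit sphere of $W\cap\g^\perp$. Hence the conditional mean of $\|\bS\mathbf e\|^{-2}$ is $(d-2)/(d-1-m)\le C$. We have $\|\bS\ba\|=\sin\vartheta\,\|\bS\mathbf e\|$, and differentiating $\bS(\bu)\bu=\mathbf 0$ gives $(\partial_\bv\bS)\g=-\bS\bv$. For unit $\bv$, with $\ba$ held fixed,
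\[
\|\partial_\bv\mathbf c\|\le\frac{\|(\partial_\bv\bS)\ba\|}{\|\bS\ba\|}\le\frac{\|\bth\|^{-1}+\|\partial_\bv\bS\|}{\|\bS\mathbf e\|}.
\]
Summing over the columns of $\bV$ and using (\ref{turn}), we obtain
\begin{align}\label{divT}
\E\sum_{i=1}^d\Big\|\frac{\partial\bT}{\partial\theta_i}\Big\|\le3\,\E\,\frac{d\|\bth\|^{-1}+\sqrt d\,G(\g)}{\|\bS\mathbf e\|}\le C\Big(\sqrt d+\frac{dnK}{\sqrt N}\Big).
\end{align}

\emph{Integration by parts.} Fix $(\bH,\bV,\g_0)$. By approximation in probability, it suffices to bound $\Prob(\|\widehat\bth-\bth\|\le2r)$ when $\widehat\bth$ is a smooth, compactly supported function of $(F,\mathbf o)$. Let $\chi(\bv)=\bv/\sqrt{r^2+\|\bv\|^2}$. Then $\|\chi\|\le1$, its Jacobian $\chi'$ is positive definite, and $\chi'(\bv)\succeq\bI/(12r)$ for $\|\bv\|\le2r$.

For fixed $\mathbf o$, consider the vector field $X(\bth)=\bT\chi(\bth-\widehat\bth)$. The derivative of $\widehat\bth$ with respect to $\bth$ vanishes on the range of $\bT$. Therefore
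\[
{\rm div}\,X\ge{\rm tr}\big(\chi'(\bth-\widehat\bth)\bT\big)-\sum_i\|\partial\bT/\partial\theta_i\|.
\]
Being bounded and rational, $\bT$ is smooth on almost every line parallel to a coordinate axis. By (\ref{divT}), its derivatives are integrable. Integration by parts against the joint density of $(\bth,\mathbf o)$ is thus valid, and $\bT\bth=\mathbf 0$ gives
\[
\E\,{\rm div}\,X=\E\,X^\T(\bth-\bz/\tau)\le\sqrt d/\tau.
\]
The trace above is nonnegative, and it is at least $(d-n)/(12r)$ when $\|\widehat\bth-\bth\|\le2r$. Averaging over $(\bH,\bV,\g_0)$ and using (\ref{divT}) proves (\ref{fiber}).
\end{proof}

\begin{theorem}\label{th:grow}
Let $\xi$ be non-Gaussian and assume (A) and (B). Let $d\to\infty$ with $\log(N/d)/\log\log N\to\infty$. Put $\Lambda=d\log(N/d)$, and let $\log M=(\beta+o(1))\Lambda$ for a fixed $\beta>0$. Fix $\delta>0$.
\begin{itemize}
\item[(a)] If $\beta>1/\alpha_-$, some estimator satisfies $\|\widehat\x-\x\|^2\le e^{-(\beta-1/\alpha_--\delta)\Lambda}$ w.h.p.
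\item[(b)] Every estimator satisfies $\|\widehat\x-\x\|^2\ge e^{-(\max(\beta-1/\alpha_+,0)+\delta)\Lambda}$ w.h.p.
\item[(c)] If $\beta<1/\alpha_+$, then $\mmse\ge c\min(d/N,d^{-4})$ for large $N$.
\end{itemize}
\end{theorem}
\begin{proof}
The assumptions imply that every factor of the form $N^CL^{Cd}$ is $e^{o(\Lambda)}$.

\emph{The estimator for (a).} We may assume $\delta<\beta-1/\alpha_-$. Let $K=\lceil(1/\alpha_-+\delta/2)d\rceil$. For suitable $c,\varepsilon>0$, there is a set $\mathcal K$ of $n=\lceil(1+\varepsilon)d\rceil$ orders $k\le K$ with $|\gamma_k|\ge c^k$. Put
\[
F=(p_k)_{k\in\mathcal K},\qquad \widehat F=(N^{k/2}\widehat p_k)_{k\in\mathcal K},\qquad \eta=e^{-(\beta-1/\alpha_--3\delta/4)\Lambda/2}.
\]
Proposition \ref{pr:est}(b) with $\rho=\sqrt K$, together with (\ref{LS}), shows that w.h.p.
\[
\|\widehat F-F(\g)\|_\infty\le e^{o(\Lambda)}(N/K)^{K/2}M^{-1/2}\le\eta,\qquad\|\widehat\g_0-\g_0\|\le\eta.
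\]
For $i=1,2$, let $\mathcal S_i$ be the set of vectors in $[-iL,iL]^N$ having $n$ coordinates that are at least $1/i$ and are separated from each other by at least $1/(in)$. With probability at least $1-ne^{-cN/n}\to1$, each interval $[1+2j/n,1+(2j+1)/n]$, $0\le j<n$, contains a coordinate of $\g$. Thus $\g\in\mathcal S_1$ w.h.p. Choose any $\widetilde\g\in\mathcal S_1$ with
\[
\|F(\widetilde\g)-\widehat F\|_\infty\le\eta,\qquad\|\bP\widetilde\g-\widehat\g_0\|\le\eta,
\]
and output $\widetilde\g/\sqrt N$. Such a vector exists w.h.p., because $\g$ is one.

\emph{Exclusion of distant solutions.} Condition on $\g$, and represent the null space as the range of an $N\times d$ standard Gaussian matrix $\bGa$. W.h.p. $\|\bGa\|\le2\sqrt N$, and $\widetilde\g$ is within $2\eta$ of $\g+\bGa\ba$ for some $\ba\in\mathbb R^d$. Suppose that $r\le\|\ba\|\le2r$, where $r\ge\eta$. This shell contains a net of mesh $\eta/\sqrt N$ with at most $(5r\sqrt N/\eta)^d$ points. For the nearest net point $\ba'$, the vector $\bz=\g+\bGa\ba'$ is within $4\eta=o(1/n)$ of $\widetilde\g$. Hence
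\begin{align}\label{event}
\bz\in\mathcal S_2,\qquad\|F(\bz)-F(\g)\|_\infty\le6L_F\eta,
\end{align}
where $L_F=\sqrt NK(2L)^K$ is a Lipschitz constant for each component of $F$ on $[-2L,2L]^N$.

For fixed $\ba'$, the coordinates of $\bz$ are independent with densities at most $1/r$. There are at most $N^n$ choices of the $n$ separated coordinates $t_1,\dots,t_n$. Fix one choice and condition on the other coordinates. The Jacobian $\det(kt_i^{k-1})$ of $F$ equals, up to sign,
\[
\prod_{k\in\mathcal K}k\ \prod_{i<j}(t_j-t_i)\ s(t_1,\dots,t_n),
\]
where $s$ is a Schur polynomial. It is nonzero, has nonnegative integer coefficients, and has degree at most $nK$. On the separated set the Jacobian therefore has modulus at least $2^{-nK}\prod_{j<n}j!/(2n)^j\ge e^{-CnK}$. By B\'ezout's theorem, each value has at most $K^n$ nonsingular preimages. The area formula bounds the probability of (\ref{event}) by $(12NKL_Fe^{CK}\eta/r)^n$.

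Consequently, for some $B=e^{o(\Lambda)}\ge1$, the probability that (\ref{event}) occurs anywhere in the net is at most $(Br/\eta)^d(B\eta/r)^n$. Put $r_0=2\eta B^{(n+d)/(n-d)}=\eta e^{o(\Lambda)}$. Summing over the shells $r=2^jr_0$, $j\ge0$, gives $\sum_j2^{-(j+1)(n-d)}\to0$. Thus $\|\ba\|\le r_0$ and $\|\widetilde\g-\g\|\le\eta e^{o(\Lambda)}$ w.h.p., which proves (a).

\emph{Parts (b) and (c).} Fix $0<\kappa<1/\alpha_+$. Let $F$ now consist of the power sums of all active orders up to $K=\lfloor\kappa d\rfloor$. Their number is $n\le(1-\varepsilon)d$ for some $\varepsilon>0$. Take $\mathcal G=(\bH,\bV,\g_0,F(\g),\mathbf o)$ as in Proposition \ref{pr:fiber}. The replica satisfies $\|\g'-\g\|=O_P(\sqrt d\min(1,\tau))$.

Choose $\rho^2=C\log M$, with $C$ so large that the last term of (\ref{hell}) is $o(1/M)$. Since $\rho^2=O(dL)$, this radius is admissible. On $\mathcal T$ we have $|p_k(\x')-p_k(\x)|\le k(L/\sqrt N)^{k-1}\|\g'-\g\|$. Only orders $k>K$ appear in $D$, so
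\[
\omega\le\|\g'-\g\|\frac{\sqrt N}{L}\sum_{k>K}k\Big(\frac{C_0\rho L}{\sqrt N}\Big)^k\le\|\g'-\g\|\,e^{-(\kappa+o(1))\Lambda/2}.
\]
Proposition \ref{pr:hell} with $j_0=0$ gives, w.h.p.,
\[
Mh^2(\x,\x')\le\min(1,\tau^2)\,e^{(\beta-\kappa+o(1))\Lambda}+o(1).
\]

For (b), take $\kappa>1/\alpha_+-\delta/2$ and $\tau^2=e^{-(\max(\beta-\kappa,0)+\delta/4)\Lambda}$. Then (\ref{side}) holds, and the right side of (\ref{fiber}) tends to zero at $r=\tau/N^2$. Hence $\|\widehat\x-\x\|^2\ge\tau^2/N^5$ w.h.p., which implies (b). For (c), take $\kappa>\beta$ and $\tau=\infty$. Again (\ref{side}) holds, and the right side of (\ref{fiber}) is at most $1/2$ for $r=c\min(\sqrt d,\sqrt N/d^2)$. Thus $\mmse\ge(1/2-o(1))r^2/N$.
\end{proof}

When $\alpha_-=\alpha_+=\alpha$, parts (a) and (b) match. The best squared error attainable w.h.p. is then
\begin{align}\label{rate}
\min\Big\{1,\ \frac{(N/d)^{d/\alpha}}{M}\Big\}\,(N/d)^{o(d)}.
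\end{align}
For $\beta>1/\alpha$ it is smaller than every power of $1/N$. For $\beta<1/\alpha$ and $d\le N^{1/5}$, part (c) shows that a constant fraction of the error floor remains.

With far fewer measurements the whole floor remains, whatever the mean matrix.

\begin{proposition}\label{pr:nogain}
Let $\bH$ be any deterministic matrix of nullity $d$, and let $\x\sim\mathcal N(\mathbf 0,\bI_N/N)$ be independent of $(\mathbf E,\boldsymbol\epsilon)$. If $d/\log^2(MN)\to\infty$, then $\mmse\ge(1-o(1))d/N$.
\end{proposition}
\begin{proof}
Take $\rho^2=C\log(MN)$ and $K=\lceil C\log(MN)\rceil$ with $C$ large. This radius is admissible. Let $\mathcal G$ consist of $\bH$, $\bV$, $\g_0$, the indicator of $\x\in\mathcal T$ and, on that event, the numbers $\gamma_kp_k(\x)\rho^k$, $k\le K$, rounded to multiples of $1/(KMN)$. By (\ref{terms}), $\omega\le2/(MN)$ on $\mathcal T$. Proposition \ref{pr:hell} with $j_0=0$ gives (\ref{side}).

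Given $(\bV,\g_0)$, the side information takes at most $e^{C\log^2(MN)}=e^{o(d)}$ values. Among balls of a given radius, the centered one has the largest Gaussian measure. For each fixed $\varepsilon>0$, any function $\widehat\bth$ of $\mathcal G$ therefore satisfies
\[
\Prob\big(\|\widehat\bth-\bth\|^2\le(1-\varepsilon)d\big)\le e^{o(d)}\,\Prob\big(\chi_d^2\le(1-\varepsilon)d\big)\to0.\qedhere
\]
\end{proof}

This covers underdetermined systems with $N-M\gg\log^2N$. To first order, any improvement over LS in such systems comes from the row-space component of $\x$.

\subsection{Case of fixed rank $R$}
Here the residual must supply all the magnitudes $|x_n|$, and $\bH\x$ must then supply their positions and signs. The first step requires stable inversion of power sums whose orders have gaps. The next proposition makes the classical sign-change argument for this problem \cite{Steinig} quantitative.

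\begin{proposition}\label{pr:stab}
Let $0<\delta\le1$, and let $t_1<\dots<t_n\le L$ satisfy $t_1\ge\delta$ and $t_{i+1}-t_i\ge\delta$. Let $0\le t_1'\le\dots\le t_n'$ satisfy $|p_k(\bt')-p_k(\bt)|\le\eta$ for $n$ distinct positive integers $k\le K$. Put
\[
\eta_i=\eta(1+L)^n\max(1,2/t_i)^K\prod_{j\ne i}\max\big(1,2/|t_i-t_j|\big).
\]
If $\eta_j<(\delta/12)^3$ for all $j$ with $|j-i|\le1$, then $|t_i'-t_i|\le16\eta_i/\delta^2$.
\end{proposition}
\begin{proof}
Let $I_j$ be the interval between $t_j$ and $t_j'$. Put $\sigma_j=1$ if $t_j\ge t_j'$, and $\sigma_j=-1$ otherwise. Then
\[
p_k(\bt)-p_k(\bt')=\sum_j\sigma_j\int_{I_j}ku^{k-1}\,du.
\]
Whenever $\sigma_j\ne\sigma_{j+1}$, the intervals $I_1,\dots,I_j$ lie to the left of all the others. Mark the midpoint of the gap between $I_j$ and $I_{j+1}$, which belongs to $[t_j,t_{j+1}]$. This gives marked points $s_1<\dots<s_m$ with $m\le n-1$.

Choose $m+1$ of the given orders, and form the determinant of the powers $k-1$ at the nodes $u,s_1,\dots,s_m$. By the Schur factorization, a multiple of this determinant is
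\[
q(u)=S(u)\prod_{l=1}^m(u-s_l),
\]
where $S$ has degree at most $K$ and nonnegative coefficients summing to one. The polynomial $q$ is a combination of the given powers $u^{k-1}$, and the moduli of its coefficients sum to at most $(1+L)^n$. Its signs on the intervals follow the $\sigma_j$, up to one common sign. Hence
\begin{align}\label{muntz}
\sum_j\int_{I_j}|q(u)|\,du\le\eta(1+L)^n.
\end{align}

Let $|u-t_i|\le\delta/4$. Then $S(u)\ge\min(1,t_i/2)^K$. Apart from at most two marks adjacent to $I_i$, each mark is at distance at least $|t_i-t_j|/2$ from $u$, with a different $j\ne i$ for each mark. Thus $|q(u)|$ is at least $\eta(1+L)^n/\eta_i$ times the product of the distances from $u$ to the adjacent marks.

Put $\ell_i=\min(|I_i|,\delta/4)$, and consider the part of $I_i$ of length $\ell_i$ that has $t_i$ as an endpoint. Integrating over its middle third in (\ref{muntz}) gives $(\ell_i/3)^3\le\eta_i$. This holds for every index. By hypothesis, $I_i$ and its neighbors are therefore shorter than $\delta/4$. The adjacent marks are then at distance at least $\delta/4$ from $I_i$, and (\ref{muntz}) gives $|I_i|(\delta/4)^2\le\eta_i$.
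\end{proof}

The second step is a counting argument, of the kind used for shuffled regression \cite{PWC} and for all-or-nothing transitions \cite{RXZ}.

\begin{theorem}\label{th:rank}
Let $\xi$ be non-Gaussian and assume (A) and (B). Fix $R$, and let $N\to\infty$ with $\log M=(\beta+o(1))N\log N$.
\begin{itemize}
\item[(a)] If $\beta>2/R$, then $\mmse\to0$, and some estimator satisfies $\|\widehat\x-\x\|^2\le M^{-1+o(1)}$ w.h.p.
\item[(b)] If $\beta<2/R$, then $\mmse\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Part (a): magnitudes.} Let $t_1<\dots<t_N$ be the sorted values $|g_n|$, and put $N_1=\lfloor N/L\rfloor$ and $\delta=N^{-3}$. W.h.p. $t_N\le L$, $t_{N_1}\ge1/L$, and $t_1$ and all gaps are at least $\delta$. Moreover, w.h.p.
\[
\prod_{j\ne i}\max(1,2/|t_i-t_j|)\le e^{CN}\quad\text{for all }i.
\]
To see this, condition on one coordinate of $\g$. The square roots of the factors due to the other coordinates are independent with bounded means. Markov's inequality and a union bound give the claim.

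Every factor $e^{O(N\log L)}$ is $M^{o(1)}$. Use the even orders $l_1,\dots,l_N\le CN$ of Proposition \ref{pr:active}. Proposition \ref{pr:est}(b), with the largest admissible radius, shows that w.h.p. $|N^{k/2}\widehat p_k-p_k(\bt)|\le M^{-1/2}e^{CN\log L}$ for these orders. Choose any sorted nonnegative $\bt'$ satisfying the same inequalities.

Proposition \ref{pr:stab} with $n=N$ gives $|t_i'-t_i|\le M^{-1/2+o(1)}$ for $i>N_1$. After deleting these coordinates from both vectors, the power sums still agree to within $M^{-1/2+o(1)}$. Apply the proposition again, with $n=N_1$ and the orders $l_1,\dots,l_{N_1}$. Now $\max(1,2/t_i)^K\le(2N^3)^{CN_1}=e^{O(N)}$. We conclude that $\|\bt'-\bt\|\le M^{-1/2+o(1)}$.

\emph{Part (a): positions and signs.} Let $\widetilde\g$ minimize $\|\bP\widetilde\g-\widehat\g_0\|$ among the signed permutations of $\bt'$. By (\ref{LS}), the minimum is at most $M^{-1/2+o(1)}$ w.h.p. Hence there is a signed permutation $\bQ$ such that both $\|\widetilde\g-\bQ\g\|$ and $\|\bP(\bQ\g-\g)\|$ are at most $M^{-1/2+o(1)}$. For a fixed vector $\bv\ne\mathbf 0$, condition (B) gives
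\begin{align}\label{smallball}
\Prob(\|\bP\bv\|\le u\|\bv\|)\le(Cu\sqrt N)^R.
\end{align}
Every $\bQ\ne\bI$ has $\|\bQ\g-\g\|\ge N^{-3}$. The probability that one of them qualifies is thus at most $2^NN!\,M^{-R/2+o(1)}\to0$. So $\widehat\x=\widetilde\g/\sqrt N$ has the stated accuracy. Projecting it onto the ball of radius two shows that $\mmse\to0$.

\emph{Part (b).} Divide the row space of $\bH$ into cubes of side $\eta=M^{-1/2}N^{-1}$. Let $\mathcal G$ consist of $\bH$, the unordered entries of $\x$, and the cube containing $\bP\x$. The replica is a permutation of $\x$, so $f_{\x'}=f_\x$. The two laws of $\y$ differ by a shift of norm at most $\lambda_1\sqrt R\,\eta\to0$. Because of the Gaussian noise, their total variation distance tends to zero, and the side information argument applies.

The replica is uniform among the $Y$ permutations of $\x$ that project into the same cube as $\x$. At most $(5/\eta)^R$ cubes meet the ball of radius two. Given $\bH$ and the unordered entries, $\x$ is uniform over $N!$ vectors. Therefore
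\[
\Prob\big(Y\le N!\,\eta^R/N,\ \|\x\|\le2\big)\le5^R/N.
\]

Fix $\varepsilon>0$, and let $Y_\varepsilon$ count those of the $Y$ permutations $\bQ$ with $\x^\T\bQ\x>\varepsilon$. A uniformly random $\bQ$ has more than $\varepsilon N/2$ fixed points with probability at most $1/\lceil\varepsilon N/2\rceil!$. For any other $\bQ$, the Gaussian quadratic form $\x^\T\bQ\x$ has mean at most $\varepsilon/2$, and Bernstein's inequality gives $\Prob(\x^\T\bQ\x>\varepsilon)\le e^{-cN}$.

Let $\mathcal E$ be the event that the entries of $\x$ are separated by at least $N^{-4}$; it holds w.h.p. Applying (\ref{smallball}) conditionally on $\x$, we obtain
\[
\E[Y_\varepsilon\mathbf 1_{\mathcal E}]\le1+N!\,\eta^RN^Ce^{-cN}.
\]
Since $\beta<2/R$, the quantity $N!\,\eta^R$ grows faster than every power of $N$. Hence $Y_\varepsilon/Y\to0$ in probability, so $\Prob(\x^\T\x'>\varepsilon)\to0$. The second moment of $\x^\T\x'$ is bounded and $\varepsilon$ is arbitrary, so
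\[
\E\|\E[\x\mid\mathcal G]\|^2=\E\,\x^\T\x'\to0.
\]
Every estimator based on $\mathcal G$ thus has mean squared error at least $1-o(1)$. To transfer this bound to estimators based on $(\y,\bH)$, project them onto the ball of radius two and restrict to $\|\x\|\le2$. The loss is then bounded and no larger than before, and the excluded event contributes $o(1)$.
\end{proof}

\section{Examples}
The following examples are computed analytically.

\subsection{Example 1 where $N=2$ and $R=1$}
Let every row of $\bH$ be $[2,1]$, and let $\x=[3/5,4/5]^\T$. The vector $\x'=[1,0]^\T$ has the same image under $\bH$ and the same norm. The Gaussian likelihood cannot separate the two vectors for any $M$. This is the reflection ambiguity behind the two maximum likelihood solutions in the first example of \cite{Guo}. For a uniform perturbation the fourth cumulant separates them, since $p_4(\x)=337/625$ and $p_4(\x')=1$. Theorem \ref{th:ident} gives an error of order $M^{-1/2}$.

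\subsection{Example 2 where the perturbation is uniform}
If $\xi$ is uniform on $(-\Delta/2,\Delta/2)$, the product formula for $\sinh$ gives
\[
\gamma_{2j}=\frac{(-1)^{j+1}}{j}\Big(\frac{\Delta}{2\pi}\Big)^{2j}\sum_{m\ge1}m^{-2j},\qquad\gamma_{2j+1}=0.
\]
Hence $k_j=2j+2$ and $\alpha_-=\alpha_+=1/2$. Under (A) and (B) with $d=2$, Theorem \ref{th:fixed} reads
\[
N\,\mmse\to
\begin{cases}
2,&N^2\ll M\ll N^4,\\
1,&N^4\ll M\ll N^6,\\
0,&N^6\ll M.
\end{cases}
\]
The Gaussian approximation of the quantization error predicts the limit $2$ throughout. It is therefore correct in the first range and wrong in the other two. For any fixed $d$ the floor disappears at $M\asymp N^{2d+2}$. In the regime of Theorem \ref{th:grow}, the threshold in (\ref{rate}) is $(N/d)^{(2+o(1))d}$.

\subsection{Example 3 where the perturbation is skewed}
Let $\xi$ be a centered Bernoulli variable with parameter $a\ne1/2$. Then $k_1=3$, so one null direction is recovered once $M\gg N^3$. The zeros of $\psi$ nearest to the origin are $\log((1-a)/a)\pm i\pi=re^{\pm i\vartheta}$. As in Proposition \ref{pr:active},
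\[
k\gamma_kr^k=-2\cos(k\vartheta)+o(1).
\]
For all but countably many $a$, the ratio $\vartheta/\pi$ is irrational, and equidistribution gives $\alpha_-=\alpha_+=1$. The threshold in (\ref{rate}) is then $(N/d)^{(1+o(1))d}$, which has half the exponent of Example 2. For fixed rank, both laws have the threshold $(N!)^{2/R+o(1)}$.

\section{Conclusion}
This paper asked how much missing rank the randomness of a measurement matrix can make up for. Among sub-Gaussian laws, the Gaussian is the only one that reveals just the norm of the unknown vector. Every other law identifies a generic vector from a generic mean matrix of rank one. For a Gaussian vector and a uniformly random null space, matching bounds give the number of measurements required. For uniform errors the thresholds are $N^{2d+2}$ for fixed nullity, $(N/d)^{(2+o(1))d}$ for the error exponent at growing nullity, and $(N!)^{2/R+o(1)}$ for fixed rank.

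Some questions remain. No sharp threshold is given between the regimes of Theorems \ref{th:grow} and \ref{th:rank}, for example when $d=N/2$. For $d\gg N^{1/5}$, Theorem \ref{th:grow} does not decide whether a constant fraction of the floor persists up to the threshold. Finally, the estimators in Theorems \ref{th:grow} and \ref{th:rank} are defined by exhaustive search, and an efficient algorithm is given only for fixed nullity.

\end{document}
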